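# Valued Authorization Policy Existence Is Harder Than Its Decision Version: Tight Bounds under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The authorization policy existence problem (APEP) asks for an assignment of users to $k$ resources that satisfies given constraints. Valued APEP asks for an assignment whose violations cost as little as possible. We ask whether the second task is harder than the first for the six standard families of constraints. We show that it is, assuming the Exponential Time Hypothesis (ETH).

Up to polynomial factors, APEP can be solved in time $2^{O(k^2)}$, whatever the cardinality thresholds. Valued APEP can be solved in time $2^{O(k^2\log k)}$ when the cardinality lower bounds are bounded by a constant. Under ETH, both exponents are optimal up to a constant factor.

We also identify a cause of the gap. Consider existential binding-of-duty constraints together with universal separation-of-duty constraints that have a fixed convex penalty function $f$. Under ETH, time $2^{O(k^2)}$ is achievable if and only if $f$ is eventually linear, and $f(z)=z^2$ requires time $2^{\Omega(k^2\log k)}$. The latter bound also holds with existential and universal binding-of-duty constraints alone, where APEP is solvable in polynomial time.

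## 1 Introduction

An organization that imposes separation and binding of duty may find that no authorization policy meets all of its rules. Bergé *et al.* [1] formalized the search for a compliant policy as the Authorization Policy Existence Problem (APEP). Crampton *et al.* [3] attached a cost to each violation and introduced Valued APEP, whose solution is a policy of least cost.

It is natural to ask how much extra computation this more informative answer requires. For workflow satisfiability with user-independent constraints, the valued and decision problems have the same exponential running time [4]. The algorithms known so far suggest a similar conclusion for APEP with binding-of-duty and separation-of-duty constraints [3, Section 10]. That conclusion rests on upper bounds alone. We show that, under the Exponential Time Hypothesis (ETH), the two problems have different complexities.

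Let $k$ be the number of resources and $\tau$ the largest cardinality lower bound, and ignore polynomial factors. For the six standard constraint families, we solve APEP in time $2^{O(k^2)}$, independently of $\tau$, and Valued APEP in time $(k+\tau)^{O(k^2)}$. The bound stated in [3] is $2^{O(\tau k^4)}$. Under ETH, our first exponent is optimal up to a constant factor.

Our main result is that, for bounded $\tau$, so is the second. Under ETH, Valued APEP needs time $2^{\Omega(k^2\log k)}$ once existential binding of duty is combined with universal separation of duty or universal binding of duty. Any strictly convex penalty for the universal constraints suffices. For bounded $\tau$, every set of standard families that avoids both combinations admits time $2^{O(k^2)}$.

In the first combination, we determine the effect of the shape of a convex penalty. If its slope changes for the last time at $b$ offending users, then under ETH the complexity is $(b+1)^{\Theta(k^2)}$. If its slope changes infinitely often, ETH excludes time $2^{O(k^2)}$. Finally, with unbounded $\tau$ and arbitrary monotone weights, Valued APEP is W[1]-hard for the parameter $k$.

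Section 2 provides background. Section 3 treats APEP, and Section 4 gives algorithms for Valued APEP. Section 5 contains the main reduction, which we apply in Sections 6 and 7. Section 8 considers unbounded thresholds. We discuss related work in Section 9 and conclude in Section 10.

## 2 Background

Let $U$ be a set of $n\ge1$ users and $R$ a set of $k\ge2$ resources. For a relation $A\subseteq U\times R$, we write $A(r)$ for the set of users holding $r$, and $A(u)$ for the set of resources held by $u$. A user $u$ is *active* if $A(u)\neq\emptyset$. The relation is *complete* if every $A(r)$ is non-empty. We write $[m]=\{1,\dots,m\}$, and logarithms are binary.

### 2.1 APEP and Valued APEP

A *penalty function* is a non-decreasing $f:\mathbb Z\to\mathbb N$ such that $f(z)=0$ exactly when $z\le0$. The table lists the six standard families with the weights defined in [3]. Here $r\ne r'$, and each constraint may have its own penalty function or constant.

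| Family | Satisfied if | Weight |
|---|---|---|
| $\mathsf{BoD_U}$ | $A(r)=A(r')$ | $f(\max\{\lvert A(r)\setminus A(r')\rvert,\lvert A(r')\setminus A(r)\rvert\})$ |
| $\mathsf{SoD_U}$ | $A(r)\cap A(r')=\emptyset$ | $f(\lvert A(r)\cap A(r')\rvert)$ |
| $\mathsf{BoD_E}$ | $A(r)\cap A(r')\ne\emptyset$ | a positive constant if violated |
| $\mathsf{SoD_E}$ | $A(r)\ne A(r')$ | a positive constant if violated |
| $\mathsf{Card_{UB}}$ | $\lvert A(r)\rvert\le t$ | $f(\lvert A(r)\rvert-t)$ |
| $\mathsf{Card_{LB}}$ | $\lvert A(r)\rvert\ge t$ | $f(t-\lvert A(r)\rvert)$ |

The first two families are *universal* and the next two are *existential*. An existential constraint is satisfied exactly when it has a *witness*: a user holding both resources ($\mathsf{BoD_E}$) or exactly one of them ($\mathsf{SoD_E}$). We let $\tau$ be the maximum of $1$ and all $\mathsf{Card_{LB}}$ thresholds.

In APEP we are given constraints and a base relation $\hat A$. We seek a complete $A\subseteq\hat A$ satisfying every constraint.

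In Valued APEP, $\hat A$ is replaced by a function $\omega:U\times2^R\to\mathbb N$ that is monotone in its second argument and has $\omega(u,\emptyset)=0$. The weight $w(A)$ is $\Omega(A)=\sum_u\omega(u,A(u))$ plus the weights of all constraints. We seek a complete relation of minimum weight. We assume that weights can be evaluated in polynomial time. Angle brackets after a problem name list the families allowed.

### 2.2 Convex penalties

A penalty function $f$ has a *kink* at $b\ge1$ if $f(b+1)-f(b)\ne f(b)-f(b-1)$. It is *convex* if its increments are non-decreasing, and *strictly convex* if it also has a kink at every $b\ge1$. It is *eventually linear* if it has finitely many kinks. Whenever $f$ is fixed, we assume that $f(z)$ is computable in time polynomial in $z$.

**Observation 1.** *Let $f$ be convex with a kink at $b$, and let $z_1,\dots,z_m\in\mathbb N$ have mean $b$. If $\sum_i f(z_i)\le mf(b)$, then every $z_i$ equals $b$.*

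*Proof.* Choose $\eta$ strictly between $f(b)-f(b-1)$ and $f(b+1)-f(b)$. Then $f(z)\ge f(b)+\eta(z-b)$, with equality only at $z=b$. Sum over the $z_i$. ∎

### 2.3 Parameterized complexity

The notation $O^*$ hides factors polynomial in the input size. ETH states that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O^*(2^{cN})$.

A *(3,4)-formula* is a CNF formula with at most three literals per clause, in which every variable occurs in at most four clauses. The sparsification lemma [8] and Tovey's reduction [14] give the following standard fact.

**Proposition 1.** *Assuming ETH, there is an $\varepsilon>0$ such that satisfiability of (3,4)-formulas with $N$ variables cannot be decided in time $O(2^{\varepsilon N})$.*

## 3 APEP with standard constraints

Our algorithm processes the users in an order for which the numbers $|A(r)|$ can be made to grow at a nearly constant rate. This idea is taken from Rohwedder's algorithm for multi-choice integer programs [13].

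Consider a multiset in which item $a$ occurs $n_a$ times. Give the $j$th copy of $a$ the *key* $j/n_a$, and sort all copies by key. We call the result a *spread order*. If a prefix ends with key $\theta$, where $\theta=0$ for the empty prefix, then

$$\text{the prefix contains between }\theta n_a-1\text{ and }\theta n_a\text{ copies of }a.\tag{1}$$

**Lemma 1.** *APEP with all six families can be solved in time $O^*(2^{O(k^2)})$.*

*Proof.* Completeness and the cardinality constraints amount to bounds $l_r\le|A(r)|\le h_r$. Unless the instance is trivially unsatisfiable, we may take $1\le l_r\le h_r\le n$.

Call a set $T\subseteq\hat A(u)$ *admissible* for $u$ if it contains at most one resource of each $\mathsf{SoD_U}$ constraint, and both or neither of each $\mathsf{BoD_U}$ constraint. For each $r$, add $h_r-l_r$ dummy users whose admissible sets are $\emptyset$ and $\{r\}$. Dummy users never count as witnesses. We must give every user an admissible set so that each $r$ is used exactly $h_r$ times and each existential constraint has a witness.

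Original users with the same $\hat A(u)$ form a *type*, as do the dummy users for a given $r$. There are at most $2^k+k\le2^{k+1}$ types. List the users in a spread order of their types. Permuting the assigned sets within a type preserves a solution. So if there is a solution, there is one in which the sets assigned within each type also appear in a spread order.

Fix such a solution, a resource $r$, and a prefix of the user list ending with key $\theta$. Consider a type with $n'$ users, of whom $d$ receive $r$. Suppose the prefix contains $j$ users of this type, of whom $d'$ receive $r$.

Apply (1) within the type, where there are at most $2^k$ distinct sets. For some $\theta'$, both $d'$ and $jd/n'$ lie in $[\theta'd-2^k,\theta'd]$. Applying (1) to the user list gives $|jd/n'-\theta d|\le1$. Hence $|d'-\theta d|\le2^k+1$. Summing over types, the number of uses of $r$ in the prefix is within $4^{k+1}$ of $\theta h_r$.

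We now run a dynamic program along the list. A state records the number of uses of each resource, restricted to this window, and the set of existential constraints witnessed so far. There are at most $(2\cdot4^{k+1}+1)^k\,2^{k(k-1)}$ states per user, each with at most $2^k$ transitions. ∎

**Lemma 2.** *Assuming ETH, there is a $\delta_1>0$ such that APEP$\langle\mathsf{BoD_E},\mathsf{SoD_U}\rangle$ cannot be solved in time $O^*(2^{\delta_1k^2})$.*

*Proof.* Take a (3,4)-formula with $N$ variables. For each variable $x$, replace $\neg x$ by a new variable $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. Each clause now shares a variable with at most 15 others. Color the positive clauses with 16 colors so that clauses of equal color share no variable. The negative clauses are pairwise disjoint, and we give them color 17.

For each color, create $O(\sqrt N)$ resources and assign a different pair of them to each clause of that color. Discard unused resources. Put a $\mathsf{BoD_E}$ constraint on each assigned pair. Put an $\mathsf{SoD_U}$ constraint between each resource of color 17 and each resource of another color. The users are the variables, and each is authorized for the pairs of the clauses containing it.

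Given a satisfying assignment, let true variables take the pairs of their positive clauses, and false variables the pair of their negative clause. This solves the instance.

Conversely, take a solution. A user is authorized for at most two resources of each color, so the witness for a clause occurs in that clause. Make a variable false exactly when it holds a resource of color 17. Every clause is then satisfied by its witness. Since $k^2=O(N)$, Proposition 1 completes the proof. ∎

Together, the two lemmas settle the complexity of the decision problem.

**Theorem 1.** *APEP with the six standard families can be solved in time $O^*(2^{O(k^2)})$. Assuming ETH, it cannot be solved in time $O^*(2^{o(k^2)})$.*

## 4 Algorithms for Valued APEP

We first bound the size of an optimal solution. The argument is a variant of the marking scheme in [3, Lemma 3].

**Lemma 3.** *Every instance of Valued APEP with standard constraints has an optimal solution with fewer than $(k+\tau)^2$ active users. If there are no $\mathsf{BoD_E}$ constraints, fewer than $k(\tau+1)$ suffice. If there are only $\mathsf{BoD_E}$ and $\mathsf{SoD_U}$ constraints, some optimal solution has $|A(r)|\le k-1$ for all $r$.*

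*Proof.* Let $A$ be optimal, and mark users in three stages.

1. For each $r$, mark $\min\{\tau,|A(r)|\}$ users of $A(r)$.
2. While two different sets $A(r)$ and $A(r')$ agree on the marked users, mark a user on which they differ. Each such step refines a partition of $R$, so there are at most $k-1$ steps.
3. Mark one witness for each pair of resources that carries a satisfied $\mathsf{BoD_E}$ constraint.

Make all unmarked users inactive. The relation remains complete, and the existential and $\mathsf{Card_{LB}}$ weights do not change. No other term of $w$ can increase when a user becomes inactive. Counting the marked users proves the first two claims.

For the last claim, choose one witness $u$ for each pair $\{r,r'\}$ carrying a satisfied $\mathsf{BoD_E}$ constraint. Keep only the resulting pairs $(u,r)$ and $(u,r')$. Then restore one user to each resource left empty. The weight does not increase, and each resource has at most $k-1$ users. ∎

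**Theorem 2.** *Valued APEP with standard constraints can be solved in time*

- *(a) $O^*((k+\tau)^{O(k^2)})$ in general;*
- *(b) $O^*(2^{O(k^2)})$ if $\tau$ is bounded by a constant and there are either no $\mathsf{BoD_E}$ constraints or no universal constraints;*
- *(c) $O^*(4^kk^{k^2/2})$ if there are only $\mathsf{BoD_E}$ and $\mathsf{SoD_U}$ constraints;*
- *(d) $O^*(4^k(b+1)^{k^2/2})$ in the setting of (c), if no penalty function has a kink above a given $b\ge1$.*

*Proof.* We process the users one at a time and try all $2^k$ sets for each. The partial relation is summarized by a state, and we keep a cheapest way to reach each state. The values of $\omega$ are charged along the way. Except in (d), all constraint weights are read from the final state, as is completeness. With $S$ states this takes time $O^*(2^kS)$. We discard states that exceed the relevant bound in Lemma 3.

For (a), the state consists of the numbers $|A(r)\cap A(r')|$, including those with $r=r'$. They determine the weight of every standard constraint, and $S\le(k+\tau)^{k(k+1)}$.

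For (b), suppose first that there are no $\mathsf{BoD_E}$ constraints. The state is the sequence of non-empty sets assigned so far, and $S\le2^{k^2(\tau+1)}$. If instead there are no universal constraints, the state records each $|A(r)|$ and, for each pair, whether $A(r)$ and $A(r')$ intersect and whether they differ. Then $S\le(k+\tau)^{2k}2^{k^2}$.

For (c), the state records which resources are covered and, for $r\neq r'$, the number $|A(r)\cap A(r')|\in\{0,\dots,k-1\}$.

For (d), we record $j=\min\{b,|A(r)\cap A(r')|\}$ instead. Whenever a user receives both $r$ and $r'$, each $\mathsf{SoD_U}$ constraint on this pair is charged $f(j+1)-f(j)$ at once. This is correct because the increments of $f$ are constant from $b$ onwards. ∎

## 5 Uniform selections

The algorithm of Theorem 2(c) stores about $\log k$ bits for each pair of resources. To match it, we must encode a formula with $\Theta(k^2\log k)$ variables, although by Lemma 3 an optimal policy needs only $O(k^2)$ authorizations. Thus a typical authorization must carry $\Omega(\log k)$ bits, and a typical pair of resources must check that many. We achieve this through an intermediate problem.

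**Definition 1.** An instance of *Uniform Selection* with *load* $q\ge1$ has disjoint non-empty sets $X$ and $Y$, and a set $\mathcal P$ of *players* partitioned into $m>q$ *teams*. Each player $p$ has a color, a set $Q_p\subseteq Y$, a positive integer $a_p$, and a list of $a_p$-element subsets of $X$, called its *options*. We require the following.

- **(S1)** In each team, the numbers $a_p$ sum to $|X|$.
- **(S2)** For each $y\in Y$, at most $m$ players have $y\in Q_p$, and their numbers $a_p$ sum to $q|X|$.
- **(S3)** Distinct players of the same color belong to different teams and have disjoint sets $Q_p$.

A *selection* chooses an option $P_p$ for each player so that the sets chosen in each team partition $X$. For $r\in X$ and $y\in Y$, let
$$\lambda(r,y)=|\{p\in\mathcal P: r\in P_p,\ y\in Q_p\}|.$$
The question is whether some selection is *uniform*, meaning that $\lambda(r,y)=q$ for all $r$ and $y$. The *order* of the instance is $|X|+|Y|+m$ plus the number of colors used.

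By (S2), the mean of $\lambda$ over $X\times Y$ is $q$ for every selection. The order will become the number of resources.

### 5.1 Two auxiliary lemmas

The first lemma lets us recover $q$ numbers of $\log q$ bits from $O(q)$ counters. It is a standard type of coin-weighing result [7, 11], and we include a proof of the form we need.

**Lemma 4.** *For $q\ge2$ there are vectors $c(h,v)\in\{0,1\}^{8q}$, for $h,v\in[q]$, such that the integer vector $\sum_{h=1}^qc(h,v_h)$ determines $(v_1,\dots,v_q)$. They can be found in time $2^{O(q^3)}$.*

*Proof.* Choose all bits independently and uniformly. Suppose two tuples differ in exactly $d\ge1$ positions. Their sums agree in a given coordinate with probability $\binom{2d}d4^{-d}\le(d+1)^{-1/2}$. They therefore agree everywhere with probability at most $(d+1)^{-4q}\le(q+1)^{-4d}$, by Bernoulli's inequality.

This event depends only on the $d$ positions and the entries in them, for which there are at most $q^{3d}$ choices. So the probability of any collision is at most $\sum_{d\ge1}(q+1)^{-d}<1$. Exhaustive search finds suitable vectors. ∎

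The second lemma places a formula on a fixed symmetric graph. Let $s$ be a power of two, $F=\mathbb Z_2^{\log s}$ and $G=F\times F$. Let $\Gamma$ consist of $2s$ *directions*: for each $\alpha\in F$, a horizontal direction with vector $(\alpha,0)$ and a vertical direction with vector $(0,\alpha)$.

The bipartite multigraph $D_s$ has *sides* $G\times\{0\}$ and $G\times\{1\}$. For $g\in G$ and $\gamma\in\Gamma$, it has an edge $(g,\gamma)$ joining $(g,0)$ to $(g+\gamma,1)$. Every vertex meets exactly one edge of each direction.

**Lemma 5.** *Let $\Phi$ be a (3,4)-formula with $N$ variables, and let $L\ge74\lceil N/s^3\rceil$. Consider labelings of the edges of $D_s$ by $L$-bit words. One can construct, for each vertex, a test on the words of its edges, so that $\Phi$ is satisfiable if and only if some labeling passes all tests. The tests can be constructed and evaluated in time polynomial in $N$, $s$ and $L$.*

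*Proof.* Let $\mu=\lceil N/s^3\rceil$. Place the variables on side 0, at most $\mu s$ per vertex. We also place the clauses on side 0, one at a time. If a clause is placed at $(\alpha',\beta')$ and one of its variables is at $(\alpha,\beta)$, we join them by the path
$$((\alpha,\beta),0),\quad((\alpha',\beta),1),\quad((\alpha',\beta'),0),$$
whose first edge is horizontal and whose second is vertical. Call a horizontal edge *full* if it carries at least $16\mu$ paths, and a vertical edge *full* if it carries at least $72\mu$.

At most $4\mu s$ paths start at a vertex of side 0, so at most $s/4$ of its horizontal edges are full. A clause has at most three variables, so we can choose $\alpha'$ to avoid full horizontal edges. No horizontal edge then ever carries more than $16\mu+2\le18\mu$ paths.

Consequently, at most $18\mu s$ paths pass through a vertex of side 1, and at most $s/4$ of its vertical edges are full. We choose $\beta'$ to avoid these. In the end, no edge carries more than $72\mu+2\le L$ paths.

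Reserve a separate bit for each path on each of its two edges. A vertex on side 1 tests that the two bits of each path through it agree. A vertex on side 0 tests that, for each variable placed there, the first bits of its paths agree. It also tests that each clause placed there is satisfied by the second bits of its paths. All tests can be passed exactly when $\Phi$ is satisfiable. ∎

### 5.2 The reduction

**Lemma 6.** *Let $\Phi$ be a (3,4)-formula with $N$ variables, and let $\sigma\ge8$ be a power of two with $\sigma^{21}\le N$. There is an integer $\kappa$ with*
$$148N\le\kappa^2\log\sigma\le2400N$$
*for which one can generate at most $2^{14400N/\sigma}$ instances of Uniform Selection with the following properties. Each has load $\sigma^2$ and order at most $27\kappa$, and is generated in time $2^{O(\sqrt N)}$. The formula $\Phi$ is satisfiable if and only if at least one of them has a uniform selection.*

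*Proof.* **Parameters.** Put $q=\sigma^2$. Let $s$ be the least power of two with $s^4q^{-2}\log\sigma\ge148N$, and put
$$\kappa=s^2/q,\qquad \ell=s/q^2.$$
We have $s^4\ge N\sigma^3\ge\sigma^{24}$, so $s\ge q^3$. Thus $\ell$ and $\kappa/q$ are integers, $\ell\ge q$, and $\kappa\ge q^2s$. The bounds on $\kappa^2\log\sigma$ follow from the choice of $s$.

Let $L=\ell\log\sigma$. Then $L\ge192$ and $s^3L=\kappa^2\log\sigma\ge148N$, so $L\ge74\lceil N/s^3\rceil$. Apply Lemma 5, regarding each label as a word in $[\sigma]^\ell$.

**Cells, bundles and regions.** Fix a subgroup of $G$ of order $q$. It has $\kappa$ cosets. For a coset $C$, call $C\times\{0\}$ and $C\times\{1\}$ *cells*. For a direction $\gamma$, call $\{(g,\gamma):g\in C\}$ a *bundle*. A bundle is a perfect matching between two cells, and the edges of a given direction that meet a given cell form one bundle.

Split the cells on each side into *regions* of $q$ cells. For each of the $2\kappa/q$ regions $\rho$, take a new set $Y_\rho$ of size $8q$. Define
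$$X=\Gamma\times[\ell]\times[q],\qquad Y=\bigcup_\rho Y_\rho,$$
so that $|X|=2\kappa$ and $|Y|=16\kappa$.

Number the cells in each region, and the vertices in each cell, from $1$ to $q$. If $x$ is vertex $v$ of cell $h$ of region $\rho$, let $c(x)\subseteq Y_\rho$ have the characteristic vector $c(h,v)$ of Lemma 4. Let $\bar c(x)=Y_\rho\setminus c(x)$.

**The instances.** We create one instance for every way of choosing non-decreasing maps $\varphi_{B,j}:[q]\to[\sigma]$, one for each bundle $B$ and each $j\in[\ell]$. There are $2s\kappa\ell=2\kappa^2/\sigma^2$ pairs $(B,j)$. A non-decreasing map is determined by the sizes of its preimages, so each pair has at most $(q+1)^\sigma\le\sigma^{3\sigma}$ choices. The logarithm of the number of instances is therefore at most
$$6\kappa^2(\log\sigma)/\sigma\le14400N/\sigma.$$

The players are the edges and the vertices of $D_s$.

- Let $e$ be an edge with direction $\gamma$, bundle $B$ and ends $x,x'$. Put $a_e=\ell$ and $Q_e=\bar c(x)\cup\bar c(x')$. The options of $e$ are all sets $\{(\gamma,j,i_j):j\in[\ell]\}$ with $i_1,\dots,i_\ell\in[q]$. Such an option *spells* the word $(\varphi_{B,j}(i_j))_{j\in[\ell]}$ on $e$.
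- Let $x$ be a vertex. Put $a_x=2s\ell$ and $Q_x=c(x)$. An option of $x$ is a union of options, one for each edge at $x$, such that the words they spell pass the test at $x$.

Each cell is a team. For each coset $C$, the edges $(g,\gamma)$ with $g\in C$ and $\gamma\in\Gamma$ form a further team. Thus $m=3\kappa>q$. In each team the numbers $a_p$ sum to $2s\ell q=|X|$, which is (S1).

Say that a vertex *belongs* to its region, and that an edge belongs to the regions of both its ends. Exactly $q^2(2s+1)\le3\kappa$ players belong to a region $\rho$, and only these can have $Q_p\cap Y_\rho\ne\emptyset$. Let $y\in Y_\rho$. Each of the $q^2$ vertices $x$ of $\rho$ contributes $2s\ell$ to the sum in (S2). It does so by itself if $y\in c(x)$, and through its $2s$ edges otherwise. The total is $q|X|$, which proves (S2).

Each player shares a region with fewer than $6\kappa$ others. Color the players greedily with at most $6\kappa$ colors, so that players sharing a region have different colors. Teammates share a region, and so do players whose sets $Q_p$ intersect. This proves (S3).

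The order is at most $(2+16+3+6)\kappa=27\kappa$. A player has at most $q^{2s\ell}=q^{2\kappa/q}\le4^\kappa$ options. Since $q^3\le\kappa=O(\sqrt N)$, an instance can be generated in time $2^{O(\sqrt N)}$.

**The meaning of uniformity.** We claim that a selection is uniform if and only if

$$P_x=\bigcup_{e\text{ at }x}P_e\quad\text{for every vertex }x.\tag{2}$$

Fix $r=(\gamma,j,i)\in X$ and a region $\rho$, and consider cell $h$ of $\rho$. Exactly one vertex of this cell has chosen a set containing $r$. Let $v_h$ be its number.

Only edges of direction $\gamma$ have options containing $r$. Those meeting the cell form a bundle, which comprises all edges of direction $\gamma$ in one team. Hence exactly one edge meeting the cell has chosen a set containing $r$. Let $v'_h$ be the number of its end in the cell. Then
$$(\lambda(r,y))_{y\in Y_\rho}=\sum_{h=1}^qc(h,v_h)+\sum_{h=1}^q\bigl(\mathbf 1-c(h,v'_h)\bigr).$$
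By Lemma 4, this vector equals $q\mathbf 1$ exactly when $v_h=v'_h$ for all $h$. Requiring this for all $r$ and $\rho$ is precisely (2).

**Correctness.** Suppose one of the instances has a uniform selection. Label each edge $e$ by the word that $P_e$ spells. The edges at a vertex $x$ have distinct directions, so $P_x$ decomposes into options of these edges in only one way. By (2), these options are the sets $P_e$. The labeling therefore passes the test at every $x$, and $\Phi$ is satisfiable.

Conversely, take a labeling that passes all tests. For each $(B,j)$, sort the $q$ edges of $B$ by the $j$th letters of their words. Let $i_j(e)$ be the position of $e$ in this list, and let $\varphi_{B,j}(i)$ be the $j$th letter of the edge in position $i$. These maps are non-decreasing, so they define one of our instances.

For an edge $e$ of direction $\gamma$, choose $P_e=\{(\gamma,j,i_j(e)):j\in[\ell]\}$. This option spells the label of $e$. Define $P_x$ by (2), which makes it an option of $x$. The sets chosen in a bundle of direction $\gamma$ partition $\{\gamma\}\times[\ell]\times[q]$. It follows that the sets chosen in each edge team, and in each cell, partition $X$. We have a selection satisfying (2), so it is uniform. ∎

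We can now prove the main result of this section.

**Theorem 3.** *Assume ETH, and let $k$ denote the order. There are constants $\delta_0>0$ and $b_0$ such that*

- *(a) Uniform Selection cannot be solved in time $O^*(k^{\delta_0k^2})$;*
- *(b) for every fixed $b\ge b_0$, Uniform Selection with load $b$ cannot be solved in time $O^*((b+1)^{\delta_0k^2})$.*

*Proof.* Take $\varepsilon$ from Proposition 1. Let $\sigma_0\ge8$ be a power of two with $14400/\sigma_0\le\varepsilon/3$. Put $b_0=\sigma_0^2$, $K=28^2\cdot42\cdot2400$ and $\delta_0=\varepsilon/(3K)$. Let $\Phi$ be a (3,4)-formula with $N$ variables, where $N$ is sufficiently large.

For (a), apply Lemma 6 with the largest power of two $\sigma$ such that $\sigma^{21}\le N$. Then $\sigma\ge\sigma_0$ and $k\le27\kappa\le N\le\sigma^{42}$. Hence $k^2\log k\le KN$.

For (b), use the largest power of two $\sigma$ such that $\sigma^2\le b$. Then $\sigma\ge\sigma_0$ and $b+1\le4\sigma^2\le\sigma^3$. To each instance add $b-\sigma^2$ one-player teams. Each new player has a new color, the single option $X$, and $Q_p=Y$. This preserves (S1)–(S3) and the answer, and raises the load to $b$. Now $k\le27\kappa+2b\le28\kappa$, so $k^2\log(b+1)\le KN$.

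In either case, running the supposed algorithm on all instances would decide $\Phi$ in time $2^{\varepsilon N/3}\cdot2^{\varepsilon N/3}\cdot2^{O(\sqrt N)}$. This contradicts Proposition 1. ∎

## 6 $\mathsf{BoD_E}$ and $\mathsf{SoD_U}$ constraints

We first show that $\mathsf{BoD_E}$ constraints can force a cheap policy to describe a selection. Take an instance of Uniform Selection and an integer $W\ge0$, and put
$$M=W+1,\qquad W^*=2M|\mathcal P|+W,\qquad H=W^*+1.$$
The *frame* is the following instance of Valued APEP.

- The resources are the elements of $X\cup Y$, one *tag* for each team, and one tag for each color used. Thus $k$ is the order. We write $t_p$ and $z_p$ for the team tag and the color tag of player $p$.
- There is a user $u_{p,P}$ for each player $p$ and each option $P$ of $p$. For this user, resources in $P\cup Q_p$ have price $0$, the tags $t_p$ and $z_p$ have price $M$, and all other resources have price $H$. The value $\omega(u,T)$ is the sum of the prices in $T$.
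- There are $\mathsf{BoD_E}$ constraints of weight $H$ on the pairs $\{t_p,z_p\}$, $\{t_p,r\}$ and $\{z_p,y\}$, for all $p\in\mathcal P$, $r\in X$ and $y\in Q_p$.

A selection defines a *canonical relation*, in which $u_{p,P_p}$ holds $P_p\cup Q_p\cup\{t_p,z_p\}$ and all other users are inactive. This relation is complete, satisfies every constraint of the frame, and has $\Omega=2M|\mathcal P|$.

**Lemma 7.** *Add any further weighted constraints to the frame, and suppose that $w(A)\le W^*$. Then the added constraints have total weight at most $W$. Moreover, there are a selection $(P_p)$ and distinct users $u_p$ with $A(u_p)=P_p\cup Q_p\cup\{t_p,z_p\}$.*

*Proof.* No price $H$ is paid, and no constraint of the frame is violated. So some user $u_p$ holds both $t_p$ and $z_p$. By (S3) these two tags determine $p$. Hence $u_p=u_{p,P_p}$ for some option $P_p$, and $A(u_p)\subseteq P_p\cup Q_p\cup\{t_p,z_p\}$.

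These users pay $2M|\mathcal P|$ in total, which leaves at most $W<M$. This proves the first claim and shows that no other user holds a tag.

Every $r\in X$ is held together with every team tag. So within a team, the sets $A(u_p)\cap X\subseteq P_p$ cover $X$. By (S1), they equal the sets $P_p$ and partition $X$.

Finally, let $y\in Q_p$. The witness for $\{z_p,y\}$ is a user $u_{p'}$ such that $p'$ has the color of $p$ and $y\in Q_{p'}$. By (S3) we have $p'=p$, so $y\in A(u_p)$. ∎

For a fixed penalty function $f$, let $\Pi_f$ denote Valued APEP$\langle\mathsf{BoD_E},\mathsf{SoD_U}\rangle$ in which every $\mathsf{SoD_U}$ constraint has penalty function $f$.

**Lemma 8.** *Let $f$ be convex. An instance of Uniform Selection of order $k$, whose load $q$ is a kink of $f$, can be reduced in polynomial time to an instance of $\Pi_f$ with $k$ resources.*

*Proof.* Take the frame with $W=|X||Y|f(q)$. Add an $\mathsf{SoD_U}$ constraint on $\{r,y\}$ for all $r\in X$ and $y\in Y$. The canonical relation of a uniform selection has weight exactly $W^*$.

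Conversely, let $w(A)\le W^*$. The selection given by Lemma 7 satisfies $\lambda(r,y)\le|A(r)\cap A(y)|$. Therefore
$$\sum_{r,y}f(\lambda(r,y))\le W=|X||Y|f(q).$$
The mean of $\lambda$ is $q$, so the selection is uniform by Observation 1. ∎

**Theorem 4.** *Assuming ETH, there is a $\delta>0$ such that the following hold for every fixed convex penalty function $f$.*

- *(a) If $f$ is strictly convex, then $\Pi_f$ cannot be solved in time $O^*(k^{\delta k^2})$.*
- *(b) If $f$ has a kink at $b$, then $\Pi_f$ cannot be solved in time $O^*((b+1)^{\delta k^2})$.*
- *(c) $\Pi_f$ can be solved in time $O^*(2^{O(k^2)})$ if and only if $f$ is eventually linear.*

*Proof.* Let $\delta=\min\{\delta_0,\delta_1/\log b_0\}$. Theorem 3 and Lemma 8 give (a), and they give (b) for $b\ge b_0$.

If $b<b_0$, then $(b+1)^{\delta k^2}\le2^{\delta_1k^2}$, and we use Lemma 2. It applies because, with $\omega(u,T)=|T\setminus\hat A(u)|$, an APEP instance is satisfiable exactly when the minimum weight is zero.

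If $f$ is eventually linear, Theorem 2(d) gives the algorithm in (c). Otherwise, (b) holds for arbitrarily large $b$, and so excludes time $O^*(c^{k^2})$ for every constant $c$. ∎

Part (a) matches Theorem 2(c). Part (b), applied to the last kink, matches Theorem 2(d).

**Remark 1.** The experiments in [3] charge one flat price for each unauthorized pair. Our lower bounds hold in that model too, with a smaller $\delta$, provided $\mathsf{SoD_U}$ penalties may be multiples of $f$.

To see this, give every tag $a$ a twin resource $\hat a$, which at most doubles $k$. Authorize $u_{p,P}$ exactly for $P\cup Q_p\cup\{\hat t_p,\hat z_p\}$, and charge $M$ per unauthorized pair. Add $\mathsf{BoD_E}$ constraints of weight $H$ on $\{t_p,\hat z_p\}$ and $\{\hat t_p,z_p\}$. For distinct tags $a,a'$ of the same kind, add $\mathsf{SoD_U}$ constraints with penalty $Hf$ on $\{a,a'\}$ and $\{a,\hat a'\}$. In a canonical relation, each active user also takes its two twins.

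If $w(A)\le W^*$, a user holds at most one tag of each kind. Hence the witnesses $u_p$ for the pairs $\{t_p,z_p\}$ are distinct, and their tags are the only unauthorized pairs. The witness for $\{t_p,\hat z_p\}$ is then some $u_{p'}$ with the team and color of $p$, so it is $u_p$. The same holds for $\{\hat t_p,z_p\}$. Thus $u_p$ is authorized for both twins and equals some $u_{p,P}$. The rest of the proof of Lemma 7 is unchanged.

## 7 $\mathsf{BoD_E}$ and $\mathsf{BoD_U}$ constraints

APEP$\langle\mathsf{BoD_E},\mathsf{BoD_U}\rangle$ can be solved in polynomial time [1, Theorems 5 and 10]. One merges the resources linked by $\mathsf{BoD_U}$ constraints, intersecting their sets of authorized users, and tests the resulting base relation. The valued problem behaves very differently.

**Theorem 5.** *Assuming ETH, Valued APEP$\langle\mathsf{BoD_E},\mathsf{BoD_U}\rangle$ cannot be solved in time $O^*(k^{\delta_0k^2})$. This holds even if all $\mathsf{BoD_U}$ constraints have the same fixed strictly convex penalty function $f$.*

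*Proof.* Given an instance of Uniform Selection, take the frame with $W=|X||Y|f(m-q)$. Add a $\mathsf{BoD_U}$ constraint on $\{r,y\}$ for all $r\in X$ and $y\in Y$.

In the canonical relation of a uniform selection, $|A(r)|=m$ and $|A(r)\cap A(y)|=q$. By (S2), $|A(y)|\le m$. So each added constraint has weight $f(m-q)$, and the total weight is $W^*$.

Conversely, let $w(A)\le W^*$ and apply Lemma 7. Exactly $m$ of the users $u_p$ hold $r$, and exactly $\lambda(r,y)$ of these hold $y$. Thus $|A(r)\setminus A(y)|\ge m-\lambda(r,y)\ge0$, and
$$\sum_{r,y}f(m-\lambda(r,y))\le|X||Y|f(m-q).$$
Since $f$ has a kink at $m-q\ge1$, the selection is uniform by Observation 1. Theorem 3(a) completes the proof. ∎

Theorems 2, 4 and 5 show exactly which sets of families need the logarithmic factor.

**Corollary 1.** *Assume ETH. Let $\mathcal F$ be a set of standard families, and let $\tau$ be bounded by a constant. If $\mathcal F$ contains $\mathsf{BoD_E}$ and a universal family, then Valued APEP$\langle\mathcal F\rangle$ can be solved in time $O^*(2^{O(k^2\log k)})$ but not in time $O^*(2^{o(k^2\log k)})$. Otherwise it can be solved in time $O^*(2^{O(k^2)})$.*

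## 8 $\mathsf{Card_{LB}}$ constraints

The running time in Theorem 1 does not depend on $\tau$. For Valued APEP with arbitrary monotone weights, we cannot expect the same.

**Theorem 6.** *Valued APEP$\langle\mathsf{Card_{LB}}\rangle$ is W[1]-hard when parameterized by $k$.*

*Proof.* We reduce from the problem of finding a clique of size $h$ in a graph with vertex set $[N]$. Put $a_v=2Nv^2+v$. The sum $a_v+a_{v'}$ determines $v+v'$ by its residue modulo $2N$. It then determines $v^2+v'^2$, and hence $\{v,v'\}$.

The resources are $r_{ij}$ for $1\le i\le j\le h$, so $k=h(h+1)/2$. Let $R_i$ be the set of the $h$ resources having $i$ as an index. Define $L(r_{ii})=\{a_v:v\in[N]\}$ and, for $i<j$,
$$L(r_{ij})=\{a_v+a_{v'}:vv'\text{ is an edge}\}.$$
Put $t=2a_N+1$ and $W=2tk$.

For each $i$, create a class of $a_N$ users. Such a user pays $2h$ for any non-empty subset of $R_i$, and $W+1$ for any set not contained in $R_i$. Each resource $r$ has a $\mathsf{Card_{LB}}$ constraint with threshold $t$. Its penalty at $z\ge1$ is $2z$ if $t-z\in L(r)$, and $2z+1$ otherwise. All these functions are monotone.

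Suppose no user pays $W+1$, and let $x_i$ users of class $i$ be active. Then $|A(r)|<t$ for all $r$, and
$$w(A)=W+2\Bigl(h\sum_ix_i-|A|\Bigr)+\bigl|\{r:|A(r)|\notin L(r)\}\bigr|.$$
The last two terms are non-negative. They both vanish exactly when every active user of class $i$ holds all of $R_i$, each $x_i$ equals some $a_{v_i}$, and each $v_iv_j$ with $i<j$ is an edge. So a complete relation of weight at most $W$ exists if and only if the clique does. ∎

## 9 Related work and discussion

The closest work is that of Bergé *et al.* [1] and Crampton *et al.* [3]. For the six standard families, [3, Corollary 1] gives time $O^*(2^{O(\tau k^4)})$, and Lemmas 3 and 7 of that paper together give $O^*(2^{O(\tau k^3)})$. Theorems 1 and 2 improve on both bounds.

For $\mathsf{BoD_E}$ and $\mathsf{SoD_U}$ constraints, [3, Theorem 7] gives time $O^*(4^{k^2\log k})$ by a reduction to valued workflow satisfiability. Our results show that the logarithm in this exponent can be removed for APEP and for linear penalties. Under ETH, it cannot be removed for quadratic penalties. The ETH lower bound in [3] uses specially designed constraints on user profiles, so it does not apply to the standard families.

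Several of our tools come from other areas. The ordering in Lemma 1 is due to Rohwedder [13], who builds on Eisenbrand and Weismantel [6]; we add the bookkeeping for witnesses. Packing a sparse formula into pairs of $O(\sqrt N)$ objects, as in Lemma 2, is a known approach, used for example by Kowalik and Socała [10]. Routing a formula through a fixed graph is in the spirit of Marx [12]. Enumerating preimage sizes in order to replace a map by a permutation was used by Cygan *et al.* [5] for subgraph isomorphism.

Lindström's detecting matrices [11] were brought into ETH lower bounds by Bonamy *et al.* [2]. Knop, Pilipczuk and Wrochna [9] used them to exclude time $2^{o(d\log d)}$ for integer programs with $d$ equations and 0/1 coefficients. That result does not transfer directly with $d=\binom k2$. A user cannot contribute to an arbitrary set of our counters, because it must contribute to all pairs within its set of resources. In addition, only $O(k^2)$ authorizations can be forced. Lemma 6 is designed to meet both restrictions.

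## 10 Concluding remarks

We have shown that, under ETH and for the standard constraints, finding a least costly policy is harder than finding a compliant one. For bounded $\tau$, the optimal exponents are $\Theta(k^2\log k)$ and $\Theta(k^2)$, respectively. With $\mathsf{BoD_E}$ and $\mathsf{SoD_U}$ constraints, a fixed convex penalty keeps the exponent quadratic exactly when its marginal cost is eventually constant.

Our bounds are tight only up to constant factors in the exponent, and several questions remain. The instances behind Theorems 4 and 5 may have $2^{O(k)}$ users, and we do not know whether polynomially many suffice. We have not classified non-convex penalties, for which the algorithm of Theorem 2(d) suggests that eventually periodic increments mark the boundary. Finally, Theorem 6 uses non-convex penalties, and the optimal running time for convex penalties with unbounded thresholds remains to be determined.
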